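# Convex Models and Exponential Approximation

Claude

*Autonomous unpublished manuscript*

Nondegenerate exponential sums share with linear and rational families the almost-convex-property of Krabs. We ask how many variables a quasiconvex system needs in order to reproduce exactly, for all right-hand sides, the solvability of their two-sided constraints at $N$ nodes. For sums of two or more terms, on any open parameter set, more than $\sqrt{2N}-\frac12$ variables are needed, and at least $N$ if the gaps between the nodes are rationally independent. On an interval no finite number suffices.

Near a nondegenerate parameter the bound $N$ is attained up to an additive constant depending on the number of terms. For $ae^{\lambda x}+b$ at equally spaced nodes the square-root bound is attained locally up to a factor $2+o(1)$.

## 1. INTRODUCTION

Let $I$ be a nonempty compact set of real numbers, $Y$ a nonempty subset of $R^n$, and $\varphi:Y\to C(I)$ a family of approximating functions. We consider the exponential sums

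$$\varphi_x(y)=\sum_{i=1}^r a_ie^{\lambda_ix},\qquad r\ge2,\quad n=2r, \tag{1.1}$$

and the three-parameter family studied by Rice [10],

$$\varphi_x(y)=ae^{\lambda x}+b,\qquad y=(a,b,\lambda). \tag{1.2}$$

A parameter is *nondegenerate* if the $a_i$ are nonzero and the $\lambda_i$ distinct, or, in (1.2), if $a\lambda\neq0$. At such a parameter the partial derivatives span an $n$-dimensional Haar space, while two different members of the family agree at no more than $n-1$ points. On open sets of nondegenerate parameters both families therefore satisfy the assumption in Section 3 of Krabs [7]. They have his almost-convex-property, and first-order conditions characterize their best approximations.

Krabs names three cases covered by his theory: linear, generalized rational, and exponential approximation. The first two are quasiconvex problems. One may ask whether the third also becomes quasiconvex after a change of parameters, as in work on hidden convexity [3], or at least after further variables are introduced. As in [7, Theorem 2.5], we let the right-hand sides of the constraints vary freely.

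DEFINITION. A *convex model of $\varphi$ on $Y$ with $D$ variables* consists of a convex set $C\subseteq R^D$ and maps $G^-,G^+:C\to C(I)$ with the following properties. Each $G_x^+$ is quasiconvex, each $G^-_x$ is quasiconcave, and for all $l,u\in C(I)$

$$\exists\,y\in Y:\ l\le\varphi(y)\le u\quad\Longleftrightarrow\quad\exists\,z\in C:\ l\le G^-(z),\ \ G^+(z)\le u. \tag{1.3}$$

No continuity in $z$ is assumed, and no correspondence between $y$ and $z$ is prescribed. With $l=f-\gamma$ and $u=f+\gamma$, a model turns the approximation of every $f$ into a quasiconvex problem in $D$ variables.

EXAMPLES. (1) A linear family on a convex set $Y$ is its own model, with $C=Y$ and $G^\pm=\varphi$.

(2) The same holds for generalized rational functions with positive denominators.

(3) The family $ae^{\lambda x}$, $a>0$, has a model in the two variables $\log a$ and $\lambda$.

In these examples $D$ does not depend on $I$. For (1.1) and (1.2) it depends both on the number of nodes and on their arithmetic. For finite $I$, let $\kappa(I)$ be the least size of a set $S\subseteq\mathbb Z\times R$ such that every $x\in I$ is the slope of a line through two points of $S$.

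THEOREM 1.1. *Let $\varphi$ be given by* (1.1) *or* (1.2).

(a) *Let $I=\{x_1,\dots,x_N\}$. Every convex model of $\varphi$ on a nonempty open set $Y$ has*

$$D\ \ge\ \kappa(I)-1\ >\ \sqrt{2N}-\tfrac12 .$$

*If $x_2-x_1,\dots,x_N-x_1$ are linearly independent over the rationals, then $D\ge N$.*

(b) *If $I$ is an interval of positive length, $\varphi$ has no convex model on any nonempty open set. This remains true if* (1.3) *is required only for $l=f-\gamma$, $u=f+\gamma$ with $f\in C(I)$ and constant $\gamma\ge0$.*

(c) *Let $I$ consist of $N\ge n$ nodes. Every nondegenerate parameter has arbitrarily small open neighborhoods on which there is a convex model with $D\le N+n(n+3)/2$. For* (1.2) *and equally spaced nodes the same holds with $D<2\sqrt{2N}+12$.*

Thus, locally, the family (1.2) needs $N+O(1)$ variables for almost every choice of nodes, and a number of order $\sqrt N$ for equally spaced nodes.

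In Section 2 we show that a separation property is necessary for a convex model (Theorem 2.1) and locally sufficient (Theorem 2.2). The maps that arise need not be measurable. In Section 3 we prove the regularity theorem that lets us pass from them to entire functions (Theorem 3.2). In Section 4 we read off the set $S$ from the leading terms of these functions (Theorem 4.1), deduce Theorem 1.1, and compare it with earlier work.

## 2. NECESSARY AND SUFFICIENT CONDITIONS FOR CONVEX MODELS

Let $I=\{x_1,\dots,x_N\}$, and write the index $j$ in place of $x_j$.

DEFINITION. A map $z:Y\to R^s$ is *separating* if, for every $j$ and every real $t$, the images of $\{\varphi_j<t\}$ and $\{\varphi_j>t\}$ have disjoint convex hulls.

THEOREM 2.1. *If $\varphi$ has a convex model on $Y$ with $D$ variables, then there is a separating map $z:Y\to R^D$.*

*Proof.* Taking $l=u=\varphi(y)$ in (1.3), we find $z(y)\in C$ with
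$$G^+(z(y))\le\varphi(y)\le G^-(z(y)).$$
Taking $l=G^-(\zeta)$ and $u=G^+(\zeta)$, we see that $G^-(\zeta)\le G^+(\zeta)$ for all $\zeta\in C$. A point $\zeta$ common to the two convex hulls would satisfy $G_j^+(\zeta)<t<G_j^-(\zeta)$, which is impossible. ∎

For a local converse it is enough to adjoin the first and second moments of the parameters.

THEOREM 2.2. *Let $N\ge n$, let $\varphi$ be of class $C^2$ near $y^0$, and let any $n$ of the gradients $\nabla\varphi_j(y^0)$ be linearly independent. Suppose there is a separating map $z$ from a neighborhood of $y^0$ into $R^s$. Then $\varphi$ has convex models with $s+n(n+3)/2$ variables on arbitrarily small open neighborhoods of $y^0$.*

*Proof.* We may assume $y^0=0$ and $\varphi(0)=0$. Choose a closed ball $B$ about $0$ on which $z$ is defined, any $n$ gradients are independent, and $\|\varphi(y)\|\ge c|y|$ for some $c>0$. For small $\epsilon$ the set $Y=\{y\in B:\|\varphi(y)\|<\epsilon\}$ is open. Put

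$$Z(y)=\big(z(y),\,y,\,(y_iy_k)_{i\le k}\big),\qquad C=\operatorname{conv}Z(Y),$$

$$G_j^+(\zeta)=\inf\{t:\zeta\in\operatorname{conv}Z(Y\cap\{\varphi_j<t\})\},$$

$$G_j^-(\zeta)=\sup\{t:\zeta\in\operatorname{conv}Z(Y\cap\{\varphi_j>t\})\}.$$

These functions are quasiconvex and quasiconcave, respectively. Since $G^+(Z(y))\le\varphi(y)\le G^-(Z(y))$, the left side of (1.3) implies the right side.

Conversely, fix $\zeta\in C$. It suffices to solve $l\le\varphi(y)\le u$ in $Y$ for $l=G^-(\zeta)$ and $u=G^+(\zeta)$. As $z$ is separating and $\zeta$ is a finite convex combination, we have $-\epsilon<l\le u<\epsilon$. Let $y^*$ minimize on $B$ the maximum of the $2N$ functions $\varphi_j-u_j$ and $l_j-\varphi_j$, and let $\gamma$ be the minimal value. If $\gamma\le0$, we are done.

Suppose $\gamma>0$. Comparison with $y=0$ gives $\gamma\le\epsilon$. Hence $\|\varphi(y^*)\|\le2\epsilon$, and $y^*$ is interior to $B$. At most one of the two functions belonging to a node is active at $y^*$. By Carathéodory's theorem and the independence of the gradients, there are active functions $\psi_0,\dots,\psi_n$, belonging to different nodes, with

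$$\sum_i\mu_i\nabla\psi_i(y^*)=0,\qquad\mu_i>0,\qquad\sum_i\mu_i=1.$$

The $\mu_i$ are proportional to the absolute values of $n\times n$ minors of the Jacobian, so they are bounded away from zero. Put $w=y-y^*$ and $q_i=\langle\nabla\psi_i(y^*),w\rangle$. Then

$$\sum_i\mu_iq_i=0,\qquad\sum_i\mu_iq_i^2\ge c_1|w|^2. \tag{2.1}$$

Here $c_1>0$, like $K$ below, depends only on $\varphi$ and $B$.

By the definition of $G^\pm$, there are finitely supported probability measures $\pi_i$ on $Y\cap\{\psi_i<\gamma\}$ with $\int Z\,d\pi_i=\zeta$. On the support of $\pi_i$ we have $|q_i|\le K\epsilon$ and, by Taylor's formula, $q_i\le K|w|^2$. Considering the two signs of $q_i$, we get there

$$q_i+\frac{q_i^2}{K\epsilon}\le2K|w|^2.$$

Integrate this against $\pi_i$. All the $\pi_i$ have the same moments of order at most two, so $\pi_i$ may then be replaced by $\pi_0$. Summing with the weights $\mu_i$ and using (2.1), we obtain

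$$\frac{c_1}{K\epsilon}\int|w|^2d\pi_0\le2K\int|w|^2d\pi_0.$$

For $\epsilon<c_1/(2K^2)$ the measure $\pi_0$ is therefore concentrated at $y^*$. This contradicts $\psi_0(y^*)=\gamma$. ∎

*Remark.* The coordinates $z(y)$ served only to show $l\le u$. They can be dropped if $Y$ is defined by $\|\varphi\|\le\epsilon$ and (1.3) is required only for $l\le u$: truncate $l$ and $u$ to $[-\epsilon,\epsilon]$ and argue as above. So Theorem 1.1(a), unlike Theorem 1.1(b), depends on admitting all right-hand sides.

We next extract a continuous object from an arbitrary separating map. A statement holds *generically* if it holds on a residual set. We use three standard facts [6, Section 8]:

- A Borel function has a continuous restriction to a residual set.
- Preimages of residual sets under continuous open maps are residual.
- Generic sections of a residual set are residual (Kuratowski–Ulam).

Subspaces of $R^m$ are topologized by their orthogonal projections.

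LEMMA 2.3. *Let $Y$ be open, let the $\varphi_j$ be continuous open maps, and let $z:Y\to R^D$ be separating. Then there are $m\le D+1$, a nonempty open set $U\subseteq Y$, a residual set $\Gamma\subseteq U$, and a continuous map $X$ from $\Gamma$ to the nonzero subspaces of $R^m$, such that:*

(A) *for every nonempty open $U'\subseteq U$, the spaces $X(y)$, $y\in\Gamma\cap U'$, span $R^m$;*

(B) *for every $j$ and $t\in\varphi_j(U)$, some $h_j(t)\ne0$ is orthogonal to all $X(y)$ with $y\in\Gamma$, $\varphi_j(y)=t$.*

*Proof.* Put $\hat z=(1,z)$. Among all nonempty open $U\subseteq Y$ and residual $\Gamma_0\subseteq U$, choose a pair for which the span of $\hat z(\Gamma_0)$ has least dimension. Identify this span with $R^m$.

For $t\in\varphi_j(U)$ let $H_j(t)$ be the set of unit vectors $h\in R^m$ with

$$(\varphi_j(y)-t)\,\langle h,\hat z(y)\rangle\ge0\qquad\text{for all }y\in\Gamma_0.$$

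It is nonempty by the separation theorem, applied in the affine hull of $\hat z(\Gamma_0)$. The graph of $H_j$ is closed, so the lexicographically least element $h_j(t)$ is a Borel function of $t$. Its restriction to some residual set $T_j\subseteq\varphi_j(U)$ is continuous.

Let $\Gamma=\Gamma_0\cap\bigcap_j\varphi_j^{-1}(T_j)$. For $y\in\Gamma$, let $t$ tend to $\varphi_j(y)$ in $T_j$ from both sides. This gives $\langle h_j(\varphi_j(y)),\hat z(y)\rangle=0$. Hence

$$X(y)=\{h_1(\varphi_1(y)),\dots,h_N(\varphi_N(y))\}^\perp$$

contains $\hat z(y)$. Its dimension is upper semicontinuous on $\Gamma$. After shrinking $U$ it is constant, and then $X$ is continuous. Property (B) is clear, and (A) follows from the minimality of $m$. ∎

## 3. A REGULARITY THEOREM FOR PARALLEL LINES

We begin with a system of functional equations. Steps (a) and (b) of the following proof use the category and averaging methods developed by Járai [4]. Steps (c) and (d) follow Poincaré's treatment of multiplication theorems [9].

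LEMMA 3.1. *Let $T$ be a residual subset of an interval about $0$, with $0\in T$. Let $f_\mu$ be finitely many continuous vector-valued functions on $T$ with $f_\mu(0)=0$. Suppose that, for generic $(\tau,\sigma)$ near $0$ in $R\times R^m$,*

$$f_\mu(\tau)=F_\mu\Big(\big(f_\nu(c_{\mu\nu}\tau+\beta_{\mu\nu}(\sigma))\big)_\nu\Big), \tag{3.1}$$

*where $\nu$ runs through a set of indices depending on $\mu$. Assume that the $F_\mu$ are rational and regular at $0$, that $|c_{\mu\nu}|<1$, and that the $\beta_{\mu\nu}$ are nonzero linear forms. Then near $0$ each $f_\mu$ is the restriction of a function meromorphic in the whole complex plane and holomorphic at $0$.*

*Proof.* We use maximum norms and write $f=(f_\mu)$. Fix $\theta<1$ larger than all $|c_{\mu\nu}|$. For small $\eta>0$ let $\Sigma$ be a small ball about $0$ on which all $|\beta_{\mu\nu}|<(1-\theta)\eta$. If $|\tau|\le\eta$ and $\sigma\in\Sigma$, all arguments in (3.1) lie in $(-\eta,\eta)$.

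(a) *Continuity.* There is a residual set $T^*\subseteq T\cap[-\eta,\eta]$ such that, for $\tau\in T^*$, equation (3.1) holds for generic $\sigma\in\Sigma$. Let $\tau_k\in T^*$ converge to any $\tau_0\in[-\eta,\eta]$. Choose $\sigma$ such that (3.1) holds at every $(\tau_k,\sigma)$ and all $c_{\mu\nu}\tau_0+\beta_{\mu\nu}(\sigma)$ lie in $T$. These are countably many generic conditions. Then (3.1) shows that $f(\tau_k)$ converges. Hence $f$ extends continuously to $[-\eta,\eta]$, and (3.1) holds for all $|\tau|\le\eta$ and $\sigma\in\Sigma$.

(b) *Smoothness.* Write $F_\mu$ as an affine map plus a remainder with vanishing derivative at $0$. Decrease $\eta$ until the remainder has Lipschitz constant at most $\frac12$ on the values that occur. Average (3.1) against a smooth probability density $\chi(\sigma)$ with compact support in $\Sigma$.

Since $\beta_{\mu\nu}\neq0$, the affine part becomes a sum of convolutions with smooth kernels, and so a smooth function of $\tau$. The modulus of continuity $\omega$ of $f$ on $[-\eta,\eta]$ therefore satisfies

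$$\omega(\delta)\le K\delta+\tfrac12\omega(\delta).$$

Thus $f$ is Lipschitz. Differentiating the averaged equation gives

$$f_\mu'(\tau)=\sum_\nu c_{\mu\nu}\int\partial_\nu F_\mu(\cdots)\,f_\nu'\big(c_{\mu\nu}\tau+\beta_{\mu\nu}(\sigma)\big)\,\chi(\sigma)\,d\sigma .$$

This is continuous in $\tau$ because translation is continuous in $L^1$. Hence $f\in C^1$. Differentiating (3.1), we see that the pairs $(f_\mu,f_\mu'-f_\mu'(0))$ solve a system of the same kind. By induction, for each $k$ the function $f$ is of class $C^k$ in some neighborhood of $0$.

(c) *Analyticity.* For $\sigma=0$ the system reads $f=\mathcal Tf$, where

$$(\mathcal Tg)_\mu(\tau)=F_\mu\big((g_\nu(c_{\mu\nu}\tau))_\nu\big).$$

Let $L$ be a Lipschitz constant for the $F_\mu$ in a complex neighborhood of $0$. Choose $k\ge1$ with $L\theta^k\le\frac12$, and let $g_0$ be the Taylor polynomial of $f$ of degree $k$. The holomorphic function $\mathcal Tg_0-g_0$ is $o(|\tau|^k)$ on the real axis, and hence $O(|\tau|^{k+1})$.

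On a small complex disc about $0$ use the norm $\|g\|_k=\sup|g(\tau)|/|\tau|^k$. If the disc is small enough, $\mathcal T$ maps the set of holomorphic $g$ with $\|g-g_0\|_k\le1$ into itself and contracts distances by the factor $\frac12$. Let $g$ be its fixed point. The same estimate on the real diameter gives $\|f-g\|_k\le\frac12\|f-g\|_k<\infty$. Hence $f=g$ there.

(d) *Continuation.* If $g$ is meromorphic for $|\tau|<\eta$, then $\mathcal Tg$ is meromorphic for $|\tau|<\eta/\theta$, since its denominators do not vanish at $0$. It agrees with $g$ near $0$. Iteration continues $g$ to the whole plane. ∎

From now on, entire and meromorphic functions are understood to be real on the real axis. An intersection of subspaces over an empty index set means $R^m$.

THEOREM 3.2. *Let $\Gamma$ be residual in a nonempty open set $P\subseteq R^2$, and let $X$ be a continuous map from $\Gamma$ to the nonzero subspaces of $R^m$. Let $\ell_1,\dots,\ell_N$ be nonzero linear forms, no two proportional. Then there are a disc $Q\subseteq P$, a set $J\subseteq\{1,\dots,N\}$, and matrices $M_j(t)$, $j\in J$, with entire entries, whose column spaces $W_j(t)\subseteq R^m$ have the following properties.*

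(i) *For generic $y\in Q$, the space $\bigcap_{j\in J}W_j(\ell_jy)$ contains $X(y)$ and has dimension at least $N-|J|+1$.*

(ii) *For generic $t\in\ell_j(Q)$, the space $W_j(t)$ is contained in the span of the $X(y)$ with $y\in\Gamma$, $\ell_jy=t$.*

*Proof.* We may assume $\ell_jy=\langle n_j,y\rangle$ with $|n_j|=1$. Let $e_j$ be a unit vector orthogonal to $n_j$.

(a) *Spans along lines.* Let $T_j$ be the residual set of those $t$ for which $\Gamma$ is dense in $P\cap\{\ell_j=t\}$. For a disc $U\subseteq P$ and $t\in T_j$ put

$$W_j^U(t)=\operatorname{span}\{X(y):y\in\Gamma\cap U,\ \ell_jy=t\}.$$

If $t_k\to t$ in $T_j$, every vector of $W_j^U(t)$ is a limit of vectors of $W_j^U(t_k)$. Let $d_j(U)\ge1$ be the largest dimension of $W_j^U(t)$. The set $O_j(U)$ where it is attained is then open in $T_j$, and $W_j^U$ is continuous on it.

Choose $U$ with $\sum_jd_j(U)$ minimal, and write $W_j=W_j^U$. All discs $U'\subseteq U$ have $d_j(U')=d_j(U)$. Consequently $W_j^{U'}=W_j$ on $O_j(U')$. This set is dense in $\ell_j(U')$, since it contains $O_j(U'')$ for every disc $U''\subseteq U'$.

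Using countably many discs $U'$, we obtain a set $T_j'\subseteq O_j(U)$, residual in $\ell_j(U)$, with this property: for $t\in T_j'$, the values of $X$ on any open subinterval of $U\cap\{\ell_j=t\}$ span $W_j(t)$. Put $\Gamma'=\Gamma\cap U\cap\bigcap_k\ell_k^{-1}(T_k')$.

Consider tuples $(t,s_1,\dots,s_m)$ for which the points $y_i=tn_j+s_ie_j$ lie in $U$. Call such a tuple *good for $j$* if all $y_i\in\Gamma'$ and

$$X(y_1)+\dots+X(y_m)=W_j(t). \tag{3.2}$$

Generic tuples are good. Indeed, within the residual set where $t\in T_j'$ and all $y_i\in\Gamma$, condition (3.2) is open. It is also dense, since the $y_i$ can be chosen successively in prescribed subintervals so as to enlarge the sum until it equals $W_j(t)$.

(b) *Choice of $J$.* For $K\subseteq\{1,\dots,N\}$ and $y\in\Gamma'$ put

$$X_K(y)=\bigcap_{k\in K}W_k(\ell_ky)\ \supseteq\ X(y).$$

The dimensions of these spaces are upper semicontinuous. Restricting to a smaller disc, again called $U$, we may assume that they are all constant.

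Start with all $N$ indices, and delete one at a time as long as some deletion increases the dimension. We end with a set $J$ such that $\dim X_J\ge N-|J|+1$ and $X_{J\setminus\{j\}}=X_J$ for every $j\in J$. If $J$ is empty, we are done. Otherwise $X(y)\subseteq X_{J\setminus\{j\}}(y)\subseteq W_j(\ell_jy)$, so every tuple that is good for $j\in J$ satisfies

$$W_j(t)=\sum_{i=1}^m\ \bigcap_{k\in J\setminus\{j\}}W_k(\ell_ky_i). \tag{3.3}$$

(c) *A closed system.* Equation (3.3) expresses $W_j$ by values of the other $W_k$ at new places. To close the system we use the finite configuration

$$y(\iota)=y_0+\sum_{j\in J}s_{j,\iota_j}e_j,\qquad\iota\in\{1,\dots,m\}^J,$$

with $y_0\in U$ and small numbers $s_{j,i}$. Let $\iota[j,i]$ arise from $\iota$ by changing its $j$th entry to $i$. For fixed $j$ and $\iota$, the $m$ points $y(\iota[j,i])$ lie on one line $\ell_j=\text{const}$. The corresponding tuple is a surjective linear function of $y_0$ and the numbers $s_{k,i}$. Hence we can choose these so that all the finitely many tuples are good.

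For $\mu=(j,\iota)$ put $t_\mu=\ell_jy(\iota)$. For small $\tau$ with $t_\mu+\tau\in T_j'$, write $W_j(t_\mu+\tau)$ as the graph of a linear map $f_\mu(\tau)$ from $W_j(t_\mu)$ to its orthogonal complement. Then $f_\mu$ is continuous and $f_\mu(0)=0$. Apply (3.3) to the points

$$y_i=y(\iota[j,i])+\tau n_j+\sigma_ie_j,$$

which form a good tuple for generic small $(\tau,\sigma)$. With $\nu=(k,\iota[j,i])$ we have

$$\ell_ky_i=t_\nu+\langle n_k,n_j\rangle\tau+\langle n_k,e_j\rangle\sigma_i .$$

For $k\ne j$ the coefficients satisfy $|\langle n_k,n_j\rangle|<1$ and $\langle n_k,e_j\rangle\ne0$.

At good tuples, the intersections and the sum in (3.3) have the same dimensions as at $(\tau,\sigma)=0$. They can therefore be computed by Cramer's rule, using fixed minors that are nonzero at $0$. This puts (3.3) in the form (3.1), and Lemma 3.1 applies.

Fix one $\iota$, and let $Q$ be a small disc about $y(\iota)$. For generic $t\in\ell_j(Q)$, the space $W_j(t)$ is the column space of a matrix meromorphic in the plane. Clearing denominators gives $M_j$. Property (i) follows from (b), and (ii) from the definition of $W_j$. ∎

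## 4. APPLICATION TO EXPONENTIAL APPROXIMATION

For fixed $\lambda\ne0$, the level sets of (1.2) are parallel lines in the $(a,b)$-plane, so Theorem 3.2 applies. The resulting entire functions can then be expanded at $a=0$, however far this is from $Y$.

THEOREM 4.1. *Let $I=\{x_1,\dots,x_N\}$, and let $\varphi$ be given by* (1.1) *or* (1.2) *on a nonempty open set $Y$. If there is a separating map $Y\to R^D$, then $\kappa(I)\le D+1$.*

*Proof.* In (1.1), fix all parameters except $a=a_1$, $b=a_2$ and $\lambda_1$, and put $\lambda=\lambda_1-\lambda_2$. Then $\varphi_j$ is an increasing affine function of $ae^{\lambda x_j}+b$. It therefore suffices to treat (1.2).

Take $m,U,\Gamma,X$ from Lemma 2.3. We may assume $U=P\times\Lambda_0$, where $\Lambda_0$ is an interval not containing $0$.

(a) *Entire normals.* For generic $\lambda\in\Lambda_0$, apply Theorem 3.2 to the section of $X$ at $\lambda$ and the forms $\ell_j^\lambda(a,b)=ae^{\lambda x_j}+b$. We obtain $Q$, $J$ and matrices $M_j^\lambda$, and we may shrink $Q$ to a disc with rational center and radius. By Baire's theorem, the same $Q$ and $J$ occur for all $\lambda$ in a dense subset $\Lambda$ of some open interval $\Lambda_1$. Shrink $\Lambda_1$ so that, for each $j$, the intervals $\ell_j^\lambda(Q)$ contain a common open interval $\Delta_j$.

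Fix $j\in J$. Over the field of meromorphic functions, the span of the columns of all $M_j^\lambda$, $\lambda\in\Lambda$, is generated by finitely many of them. By (ii) and (B), these are orthogonal to $h_j(t)\neq0$ for generic $t\in\Delta_j$. Their $m\times m$ minors thus vanish identically. Hence there is an entire vector function $p_j\not\equiv0$ orthogonal to the columns of all the $M_j^\lambda$.

Let $E(y)$ be the matrix with rows $p_j(\varphi_j(y))$, $j\in J$, and let $\rho$ be its largest rank on $U_1=Q\times\Lambda_1$. Property (i) applies on a subset of $\Gamma$ that is dense in $U_1$. By continuity we get

$$X(y)\subseteq\ker E(y)\quad(y\in\Gamma\cap U_1),\qquad\rho+1+N-|J|\le m. \tag{4.1}$$

(b) *A space of dimension at most $\rho+1$.* Choose real $t_j$ with $p_j(t_j)\ne0$. Within the open subset of $U_1$ where $E$ has rank $\rho$, the condition $p_j(t_j)\perp\ker E(y)$ defines a closed set. By (4.1) and (A), this set has no interior. We can therefore find $y^0=(a^0,b^0,\lambda^0)$ with $\operatorname{rank}E(y^0)=\rho$, and a nonzero $\xi^0\in\ker E(y^0)$, such that

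$$\langle p_j(t_j),\xi^0\rangle\ne0\qquad\text{for all }j\in J. \tag{4.2}$$

Let $\Pi$ be a complement of $\ker E(y^0)$. For $y$ near $y^0$, the kernel of $E(y)$ meets $\xi^0+\Pi$ in exactly one point. Compute this point by Cramer's rule from $\rho$ independent rows, and multiply by the denominator. We obtain a vector $\xi(y)\in R\xi^0+\Pi$ whose coordinates are polynomials in the entries of $E(y)$. At $y^0$ it is a nonzero multiple of $\xi^0$. The identity $E(y)\xi(y)=0$ holds near $y^0$, and hence on all of $R^3$.

Now put $b=b^0$. Let $V$ be the space of the functions $\langle h,\xi\rangle$ of $(a,\lambda)$, where $h\in R^m$. Then $1\le\dim V\le\rho+1$.

(c) *Leading terms.* Every $v\in V$ is an entire function of the $N$ quantities $ae^{\lambda x_j}$. It thus has a unique expansion

$$v=\sum_{k\ge0}\sum_\omega v_{k\omega}\,a^ke^{\lambda\omega},$$

with finitely many real $\omega$ for each $k$. For $v\ne0$, let $\operatorname{ord}v$ be the lexicographically least pair $(k,\omega)$ with $v_{k\omega}\neq0$. Functions of different orders are linearly independent, a standard fact about valuations (cf. [5]). Hence

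$$S=\{\operatorname{ord}v:0\ne v\in V\}\subseteq\mathbb Z\times R$$

is nonempty and has at most $\rho+1$ points.

Fix $j\in J$. Expanding $p_j$ at $b^0$ in the identity $\langle p_j(b^0+ae^{\lambda x_j}),\xi\rangle=0$ gives

$$\sum_{i\ge0}(ae^{\lambda x_j})^i\,v_i=0,\qquad v_i=\frac1{i!}\langle p_j^{(i)}(b^0),\xi\rangle\in V.$$

By (4.2), not all $v_i$ vanish. A nonzero term has order $i(1,x_j)+\operatorname{ord}v_i$, and the least of these orders must occur twice. Thus for some $i\ne i'$

$$\operatorname{ord}v_{i'}-\operatorname{ord}v_i=(i-i')(1,x_j).$$

So $x_j$ is the slope of a line through two points of $S$.

Finally, fix $s\in S$ and adjoin the point $s+(1,x_j)$ for each $j\notin J$. The enlarged set has all the nodes among its slopes. By (4.1) it has at most $m\le D+1$ points. ∎

*Proof of Theorem* 1.1. (a) Theorems 2.1 and 4.1 give $D\ge\kappa-1$, where $\kappa=\kappa(I)$. In a set $S$ of $\kappa$ points that realizes all the slopes, choose one pair for each node. This defines a simple graph with $N$ edges. Hence $N\le\kappa(\kappa-1)/2$, and so $\kappa-1>\sqrt{2N}-\frac12$.

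A cycle in this graph gives integers $k_j$, not all zero, with $\sum_jk_j(1,x_j)=0$. This is impossible if the differences $x_j-x_1$, $j\ge2$, are rationally independent. The graph is then a forest, and $\kappa\ge N+1$.

(b) Assume (1.3) for the pairs $f-\gamma$, $f+\gamma$. We first show that $G^-(\zeta)\le G^+(\zeta)$ for all $\zeta\in C$. Otherwise there are a constant $c$ and a subinterval on which $G^+(\zeta)<c<G^-(\zeta)$.

Choose $\gamma\ge0$ so large that $G^+(\zeta)-\gamma\le G^-(\zeta)+\gamma$ on $I$. Let $f$ be a continuous function between these two bounds that meets them alternately at $n+2$ points of the subinterval. Then $\zeta$ satisfies the right side of (1.3), so $\|\varphi(y)-f\|\le\gamma$ for some $y$. It follows that $\varphi(y)-c$ changes sign at least $n+1$ times. This is impossible for an exponential sum with at most $n$ terms.

Taking $f=\varphi(y)$ and $\gamma=0$, we now obtain as in Theorem 2.1 a map into $R^D$ that is separating for every finite subset of $I$. For a sufficiently large subset this contradicts Theorem 4.1.

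(c) The Haar condition required in Theorem 2.2 holds at nondegenerate parameters. The map $z=\varphi$ is separating, which gives the first bound.

For (1.2), suppose that $I\subseteq A-B$ with finite sets $A,B$ of real numbers. Put

$$z(y)=\big((ae^{\lambda\alpha})_{\alpha\in A},\ (be^{\lambda\beta})_{\beta\in B},\ (e^{\lambda\beta})_{\beta\in B}\big).$$

If $x_j=\alpha-\beta$, then $\varphi_j(y)-t$ has the sign of $ae^{\lambda\alpha}+be^{\lambda\beta}-te^{\lambda\beta}$, which is a linear function of $z(y)$. Hence $z$ is separating, and Theorem 2.2 gives a model with $|A|+2|B|+9$ variables.

For equally spaced nodes, the familiar splitting into baby steps and giant steps gives $|B|=q$ and $|A|=\lceil N/q\rceil$ for any positive integer $q$. With $q=\lceil\sqrt{N/2}\,\rceil$ we get $D<2\sqrt{2N}+12$. ∎

The closest general lower bound known to us is due to Chornomaz, Moran, and Waknine [2]. They bound the dimension of a convex reformulation of a classification problem from below in terms of its VC dimension and dual VC dimension. They also pass from exact reformulations to separating hyperplanes, as Theorem 2.1 does. For the level sets of exponential sums both of these dimensions are bounded in terms of $r$, so they give no growth with $N$. Classes of bounded VC dimension and large sign rank are known from counting and spectral arguments [1], but those examples are constructed for the purpose.

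The case $D=n$ with a smooth change of parameters is the classical linearization problem for webs; see Pirio [8]. Timorin [11] studies smooth maps of the plane into higher-dimensional spaces that send all lines into hyperplanes, and proves rationality results for them. Theorem 3.2 uses only finitely many directions and assumes no smoothness.

Our lower bounds concern exact solvability in (1.3), and make no assertion about approximate models. The upper bounds are local, on neighborhoods that depend on the nodes. For the full family (1.1) at equally spaced nodes, Theorem 1.1 places the local number of variables between the orders $\sqrt N$ and $N$, and we have not determined its exact order.
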